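\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\np}{\nu^{\perp}}

\begin{document}

\title{Two Sharp Thresholds for the Hager-Zhang Parameter in Set Optimization: Descent, and $\kappa$ versus $\kappa^{2}$ Complexity on a Class of Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how the parameter $\mu$ in the Hager-Zhang method of Raushan, Ghosh and Peng for set optimization must be matched to the ordering cone and to the line search. Let the image space have dimension at least two, and let $R$ be the largest $\ell_1$-norm on the generator of the dual cone. We show that the method guarantees sufficient descent if and only if $\mu>R^2/4$, and that the best constant is $1-R^2/(4\mu)$. This corrects the claim that $\mu>1/2$ suffices for every cone. A second threshold governs the speed. Consider strongly convex quadratic problems with condition number at most $\kappa$ whose minimal selections stay fixed and mutually incomparable after the first step, and take strong Wolfe constants $\rho\le 1/4$ and $\sigma\le 1/2$. If $R^2/4<\mu<R^2(1+\sigma)/(4\sigma)$, there are such problems in three variables on which \emph{every} sequence of strong Wolfe steps needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$. If $\mu>R^2(1+\sigma)/(4\sigma)$, always taking the longest strong Wolfe step gives the order $\kappa\log(1/\varepsilon)$ of steepest descent. Both orders are tight.
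\end{abstract}

\section{Introduction}

In set optimization, each decision produces a set of outcomes, and decisions are compared through an order relation between sets. Let $K\subset\R^m$ be a closed, convex, pointed and solid cone. Following Kuroiwa's set approach (see \cite{KTZ}), we write $U\preceq^\ell V$ if $V\subseteq U+K$, and $U\prec^\ell V$ if $V\subseteq U+\mathrm{int}(K)$. We study the problem
\begin{equation}\label{SOP}
(\mathcal{SOP}_\ell)\qquad \preceq^\ell\text{-}\min_{x\in\R^n}F(x),\qquad F(x):=\{f^1(x),\dots,f^p(x)\},
\end{equation}
where the \emph{selections} $f^i:\R^n\to\R^m$ are continuously differentiable. Throughout, $m\ge2$.

In scalar optimization, the Hager-Zhang (HZ) method \cite{HZ05,HZ06} adds a correction term with weight $\mu$ to the Hestenes-Stiefel parameter. For $\mu>1/4$, this term gives sufficient descent with constant $1-1/(4\mu)$. Lucambio P\'erez and Prudente \cite{LP18} introduced conjugate gradient methods for vector optimization. Gon\c{c}alves and Prudente \cite{GP20} found that the direct vector analogue of the HZ formula can lose descent, and Hu et al.\ \cite{Hu24} restored descent by means of a matrix norm of the change of the Jacobian.

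For \eqref{SOP}, Bouza et al.\ \cite{BQT} developed a steepest descent method, and conjugate gradient methods followed in \cite{Kumar,GRPY}. Recently, Raushan, Ghosh and Peng \cite{RGP} carried the formula of Hu et al.\ over to \eqref{SOP}. They state sufficient descent and global convergence for every cone and every $\mu>1/2$, without a rate. Their experiments use $\mu=1$ and the Wolfe constants $\rho=10^{-4}$ and $\sigma=0.1$.

This work asks how much the correction term can achieve. The answer depends on the cone only through the number
\begin{equation}\label{defR}
R:=\max_{w\in C}\|w\|_1,\qquad\text{where } C:=\{w\in K^*\mid w^\top e=1\}
\end{equation}
is the generator of the dual cone $K^*$ used in \cite{RGP}, for a fixed $e\in\mathrm{int}(K)$. There are two thresholds,
\[
\mu_1:=\frac{R^2}{4}\qquad\text{and}\qquad \mu_2:=\frac{R^2}{4}\cdot\frac{1+\sigma}{\sigma}.
\]
\begin{itemize}
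\item Sufficient descent is guaranteed exactly when $\mu>\mu_1$. For $\mu<\mu_1$, the method can break down after one step, even with an exact line search (Theorems \ref{T_descent} and \ref{T_fail}).
\item For $\mu_1<\mu<\mu_2$, the worst-case iteration count is of order $\kappa^2\log(1/\varepsilon)$, even if the strong Wolfe steps are chosen optimally with full knowledge of $F$.
\item For $\mu>\mu_2$, the same quantity is of order $\kappa\log(1/\varepsilon)$. This order is attained by the longest strong Wolfe step.
\end{itemize}
The last two statements form Theorem \ref{T_main}. They assume $\rho\le1/4$ and $\sigma\le1/2$. They concern strongly convex quadratic problems with condition number at most $\kappa$ whose minimal selections are fixed and mutually incomparable after the first step.

We are not aware of an earlier determination of $\mu_1$ for general cones, or of $\mu_2$ for any cone. Loss of descent is known for other vector formulas \cite{GP20,LP26}. The order $\kappa\log(1/\varepsilon)$ is standard for multiobjective gradient methods \cite{FVV,TFY}, and the effect of differently scaled objectives on it is studied in \cite{CTY}. For scalar conjugate gradient methods with exact line search, Das Gupta et al.\ \cite{DFST} give upper bounds, and examples on which the methods do no better than steepest descent. Our slow trajectory resembles Powell's planar example for the Fletcher-Reeves method \cite{Powell}. A special first step that places a method on a slow orbit is also used, for a scalar subspace method, in \cite{KDG}. The additional task here is to keep the trajectory slow for \emph{all} admissible step lengths, up to the exact value of $\mu$ beyond which this is impossible.

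Section \ref{sec2} collects notation and auxiliary facts. Section \ref{sec3} recalls the method and establishes the first threshold, and Section \ref{sec4} establishes the second. Section \ref{sec5} evaluates both for the cones used in \cite{RGP}, and Section \ref{sec6} concludes.

\section{Preliminaries and terminologies}\label{sec2}

We write $[p]:=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $\Id$ for the identity matrix. The relations $y\preceq_K y'$ and $y\prec_K y'$ mean $y'-y\in K$ and $y'-y\in\mathrm{int}(K)$, respectively. The set $C$ is compact and convex, and it spans $\R^m$ because $K$ is pointed. We have $y\preceq_K y'$ if and only if $w^\top y\le w^\top y'$ for all $w\in C$.

A function $w^\top f^i$ with $w\in C$ is called a \emph{scalarization} of $f^i$. For $I\subseteq[p]$, put
\[
\D_I(x,d):=\max_{i\in I,\;w\in C}\nabla(w^\top f^i)(x)^\top d .
\]
Let $I(x)$ be the set of indices $i$ for which $f^i(x)$ is a $\preceq_K$-minimal element of $F(x)$. The \emph{partition set} $P_x$ of \cite{BQT} consists of the subsets of $I(x)$ that contain exactly one index for each minimal element. At an iterate $x_k$, one computes
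\begin{equation}\label{sub}
(I_k,u_k)\in\operatorname*{argmin}_{(I,u)\in P_{x_k}\times\R^n}\left\{\D_I(x_k,u)+\tfrac12\|u\|^2\right\}.
\end{equation}
The point $x_k$ is stationary exactly when $u_k=0$. We abbreviate $\D_k:=\D_{I_k}$, and we let $\mathcal S_k$ be the family of scalarizations of the selections in $I_k$. The following is the standard dual description of $u_k$.

\begin{lemma}[see \cite{DS05,BQT}]\label{L_dual}
The vector $-u_k$ is the element of least norm in $G_k:=\mathrm{conv}\{\nabla h(x_k)\mid h\in\mathcal S_k\}$. Equivalently, $u_k$ is the unique $u$ with $-u\in G_k$ and $\D_k(x_k,u)=-\|u\|^2$.
\end{lemma}

We call $h\in\mathcal S_k$ \emph{active} if $\nabla h(x_k)^\top u_k=-\|u_k\|^2$. Every scalarization with positive weight in a representation of $-u_k$ is active. Moreover,
\begin{equation}\label{Dlow}
\D_k(x_k,d)\ge-u_k^\top d\ge-\|u_k\|\|d\|\qquad\text{for all }d\in\R^n.
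\end{equation}

The next two lemmas allow us to build examples for an arbitrary cone.

\begin{lemma}\label{L_vec}
There exist $b,v\in\R^m$ with the following properties.
\begin{enumerate}[(i)]
\item $|b_i|=1/R$ for all $i$, $|w^\top b|\le1$ on $C$, and $\max_{w\in C}w^\top b=1$.
\item $\{w^\top v\mid w\in C\}=[-1,1]$, and every $w\in C$ with $w^\top v=1$ satisfies $w^\top b=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), give the entries of $b$ the signs of a maximizer in \eqref{defR}. For (ii), let $v_0:=b$ if $w^\top b$ is nonconstant on $C$. Otherwise, take any $v_0$ for which $w^\top v_0$ is nonconstant on $C$; one exists since $m\ge2$. A suitable positive multiple of $v_0$ plus a multiple of $e$ has the required properties.
\end{proof}

\begin{lemma}\label{L_shift}
Let $f^i=\tilde f^i+l_i\Lambda v$ with integers $l_i$, where the $\tilde f^i$ are continuous and their scalarizations are uniformly bounded below. Let $\mathcal B\subset\R^n$ be compact. For all large $\Lambda$, the relation $f^i(x')\preceq_K f^j(x)$ with $x\in\mathcal B$ and $x'\in\R^n$ implies $l_i=l_j$.
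\end{lemma}

\begin{proof}
If $l_i\ne l_j$, choose $w\in C$ with $w^\top v=\operatorname{sign}(l_i-l_j)$. Then $\Lambda\le w^\top\tilde f^j(x)-w^\top\tilde f^i(x')$, and the right-hand side is bounded above.
\end{proof}

We close this section with a quadratic map used in both main examples. For a unit vector $\nu\in\R^2$, let $\np$ be its counterclockwise rotation by $\pi/2$. Given $M,\psi>0$, define
\[
A_\nu:=\psi^{-1}\nu\nu^\top+\psi\,\np(\np)^\top,\qquad S_\nu:=\nu(\np)^\top+\np\nu^\top,
\]
\begin{equation}\label{block}
Q_\nu(y):=\tfrac M2\left\{(y^\top A_\nu y)\,e+(y^\top S_\nu y)\,b\right\},\qquad y\in\R^2 .
\end{equation}
The Hessian of $w^\top Q_\nu$ is $M(A_\nu+\tau S_\nu)$, where $\tau=w^\top b\in[-1,1]$. Its determinant is $M^2(1-\tau^2)$ and its trace is $M(\psi+\psi^{-1})$, so its eigenvalues lie in $[0,M(\psi+\psi^{-1})]$. Note also that
\begin{equation}\label{AS}
A_\nu\np=\psi\np\qquad\text{and}\qquad S_\nu\np=\nu .
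\end{equation}

\section{Wolfe line searches and the descent threshold}\label{sec3}

We first recall the method of \cite{RGP}. It generates $x_{k+1}=x_k+s_k$, where $s_k:=\alpha_kd_k$ and
\[
d_0=u_0,\qquad d_k=u_k+\beta_kd_{k-1}\quad(k\ge1).
\]
Put $\gamma_k:=-\D_k(x_k,d_k)$ and fix $0<\rho<\sigma<1$.

\begin{definition}
A step length $\alpha_k>0$ satisfies the \emph{standard Wolfe conditions} if
\begin{align}
&F(x_{k+1})\preceq^\ell\{f^i(x_k)-\rho\alpha_k\gamma_ke\}_{i\in I_k}\prec^\ell F(x_k),\label{armijo}\\
&\D_k(x_{k+1},d_k)\ge-\sigma\gamma_k.\label{curv}
\end{align}
It satisfies the \emph{strong Wolfe conditions} if, in addition, $\D_k(x_{k+1},d_k)\le\sigma\gamma_k$. It is \emph{exact} if $\D_k(x_{k+1},d_k)=0$.
\end{definition}

The strict relation in \eqref{armijo} forces $\gamma_k>0$, as one sees by minimizing a fixed $w\in C$ over both sets. Thus no Wolfe step exists along a direction that is not a descent direction.

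For $k\ge1$, let
\begin{align*}
\HH_1&:=\D_k(x_{k-1},u_k)-\D_k(x_k,u_k),& \HH_2&:=\D_{k-1}(x_k,d_{k-1}),& \HH_3&:=-\gamma_{k-1},\\
\bar\HH_2&:=\D_k(x_k,d_{k-1}),& \tilde\HH_2&:=\max\{\HH_2,\bar\HH_2\}.
\end{align*}
Let $j\in I_k$ be any index at which the maximum $\D_k(x_{k-1},u_k)$ is attained, and put
\[
Y_k:=\max_{i\in[m]}\|\nabla f^j_i(x_k)-\nabla f^j_i(x_{k-1})\|.
\]
This is the $(2,\infty)$-norm of the change of the $m\times n$ Jacobian of $f^j$. The conjugate parameter is
\begin{equation}\label{beta}
\beta_k:=\max\{0,\beta_k^{\rm HZ}\},\qquad
\beta_k^{\rm HZ}:=\frac{\HH_1}{\HH_2-\HH_3}-\frac{\mu\tilde\HH_2Y_k^2}{(\HH_2-\HH_3)^2}.
\end{equation}
We allow any $\mu>0$. A \emph{run} is a sequence generated in this way and continued as long as $u_k\ne0$.

The following lemma locates $\HH_1$ between two quantities, each involving a single scalarization.

\begin{lemma}\label{L_sand}
Let $h^+\in\mathcal S_k$ be active, and let $h^-\in\mathcal S_k$ attain $\D_k(x_{k-1},u_k)$. Then
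\[
\left(\nabla h^+(x_{k-1})-\nabla h^+(x_k)\right)^\top u_k\le\HH_1\le\left(\nabla h^-(x_{k-1})-\nabla h^-(x_k)\right)^\top u_k .
\]
In particular, $\HH_1\le RY_k\|u_k\|$.
\end{lemma}

\begin{proof}
In each inequality, one of the two maxima in $\HH_1$ is attained by the chosen function, and the other is bounded below by it. For the last claim, take $h^-=w^\top f^j$ with the index $j$ that defines $Y_k$, and use $\|w\|_1\le R$.
\end{proof}

The factor $R$ is absent from the corresponding estimate in \cite[Lemma 4.1]{RGP}. With this factor, the argument of Hager and Zhang, as adapted in \cite{Hu24,RGP}, gives the next theorem. From now on,
\[
\theta:=\frac{R^2}{4\mu}.
\]

\begin{theorem}\label{T_descent}
Let $\mu>\mu_1$. Every run with standard Wolfe steps satisfies
\begin{equation}\label{descent}
\beta_k\tilde\HH_2\le\theta\|u_k\|^2\quad(k\ge1)\qquad\text{and}\qquad\gamma_k\ge(1-\theta)\|u_k\|^2\quad(k\ge0).
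\end{equation}
\end{theorem}

\begin{proof}
We have $\gamma_0=\|u_0\|^2$. If $\gamma_{k-1}>0$, then $\HH_2-\HH_3\ge(1-\sigma)\gamma_{k-1}>0$ by \eqref{curv}. The first inequality is trivial if $\tilde\HH_2\le0$. Otherwise, Lemma \ref{L_sand} gives, with $t:=Y_k\tilde\HH_2/(\HH_2-\HH_3)$,
\[
\beta_k^{\rm HZ}\tilde\HH_2\le R\|u_k\|t-\mu t^2\le\theta\|u_k\|^2 .
\]
By sublinearity, $\D_k(x_k,d_k)\le-\|u_k\|^2+\beta_k\bar\HH_2\le-(1-\theta)\|u_k\|^2$.
\end{proof}

We now show that the constant $1-\theta$ cannot be improved for any cone, however accurate the line search is.

\begin{theorem}\label{T_fail}
Let $\mu>0$ and $c>1-\theta$. There are a problem \eqref{SOP} with $n=2$ and $p=3$, all of whose scalarizations are strongly convex quadratics, and a point $x_0$ with the following property. Strong Wolfe steps exist at $x_0$, they include the exact step, and after each of them
\[
u_1\ne0\qquad\text{and}\qquad\gamma_1<c\|u_1\|^2 .
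\]
Hence no positive sufficient descent constant exists if $\mu\le\mu_1$. If $\mu<\mu_1$, one may take $c=0$, and then no Wolfe step exists along $d_1$ at the nonstationary point $x_1$.
\end{theorem}

\begin{proof}
Fix a unit vector $\nu$. For large $M$, put $\psi:=1/M$, $\chi:=2\theta/M\le1/2$ and $g:=\nu+\chi\np$. For small $\omega>0$, define
\begin{align*}
f^1(x)&:=\tfrac12\|x-\omega\np\|^2e,\\
f^2(x)&:=\left(\tfrac12\|x\|^2+(3\nu-\np)^\top x+\omega^2\right)e,\\
f^3(x)&:=f^2(x)+Q_\nu(x)+\left(\omega^2-x^\top\np\right)e+\left(1+x^\top\big((2+\chi)\np-2\nu\big)\right)\tfrac{e+v}{2}.
\end{align*}
At $x_0:=0$ we have $f^1\prec_Kf^2\prec_Kf^3$, so $I_0=\{1\}$ and $d_0=\omega\np$. The strong curvature condition holds exactly for $|\alpha_0-1|\le\sigma$, and $\alpha_0=1$ is exact. All estimates below are for fixed $M$ and $\omega\to0$, uniformly in such $\alpha_0$.

Since $f^2(x_1)=(-\alpha_0\omega+O(\omega^2))e$, condition \eqref{armijo} holds and $f^2(x_1)\prec_Kf^1(x_1)$. Moreover,
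\[
w^\top\left(f^3(x_1)-f^2(x_1)\right)=-\alpha_0\omega+O(\omega^2)+\tfrac{1+w^\top v}{2}\,(1+O(\omega))
\]
takes both signs on $C$. Therefore $I_1=\{2,3\}$.

At the origin, the scalarizations of $f^2$ have gradient $3\nu-\np$. The gradients of those of $f^3$ fill the segment from $3\nu-2\np$ (for $w^\top v=-1$) to $g$ (for $w^\top v=1$). Since $3-2\chi>\|g\|^2$, every such gradient $g'\neq g$ satisfies $g^\top g'>\|g\|^2$. Lemma \ref{L_dual} gives $u_1\to-g$.

It follows that, for small $\omega$, the maxima $\D_1(x_0,u_1)$ and $\D_1(x_1,u_1)$ are attained only by scalarizations $w^\top f^3$, and that these satisfy $w^\top v\to1$. By Lemma \ref{L_vec} and compactness, $w^\top b\to1$ as well. Lemma \ref{L_sand} and \eqref{AS} now yield
\[
\frac{\HH_1}{\|s_0\|}\to g^\top(\Id+MA_\nu+MS_\nu)\np=M+2\chi,\qquad
\frac{Y_1^2}{\|s_0\|^2}=4\|e\|_\infty^2+\frac{M^2}{R^2}.
\]
Also, $\HH_2-\HH_3=\|s_0\|\|d_0\|$, $\HH_2/\|d_0\|\to0$ and $\bar\HH_2/\|d_0\|\to\chi$. Hence
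\[
\beta_1^{\rm HZ}\|d_0\|\to\Gamma:=M+2\chi-\mu\chi\left(4\|e\|^2_\infty+M^2/R^2\right)=\tfrac M2+O(M^{-1}).
\]
For large $M$ we have $\Gamma>0$, so $d_1\to-g+\Gamma\np$. Testing $d_1$ with a scalarization whose gradient tends to $g$, we obtain
\[
\limsup_{\omega\to0}\frac{\gamma_1}{\|u_1\|^2}\le1-\frac{\chi\Gamma}{1+\chi^2}.
\]
The right-hand side tends to $1-\theta$ as $M\to\infty$. It remains to choose $M$ large and then $\omega$ small.
\end{proof}

\begin{remark}
This example has bounded level sets and Lipschitz Jacobians, and it is bounded below. It therefore meets the assumptions of \cite{RGP}. The constant $1-1/(2\mu)$ in \cite[Theorem 4.1]{RGP} is thus valid when $R^2<2$ and invalid when $R^2>2$.
\end{remark}

\section{Complexity analysis}\label{sec4}

In this section, all runs use strong Wolfe steps, $x_0$ is nonstationary, and the following assumptions are in force.

\begin{framed}
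\begin{assumption}\label{A1}
The line search constants satisfy $0<\rho<\sigma\le1/2$ and $\rho\le1/4$.
\end{assumption}

\begin{assumption}\label{A2}
Every selection is quadratic, and the eigenvalues of the Hessian of every scalarization lie in $[1,\kappa]$.
\end{assumption}

\begin{assumption}\label{A3}
For every point $x_1$ reached from $x_0$ by a strong Wolfe step along $u_0$, there is an index set $I$ with the following property. For all $x,x'$ in the level set $\{x\mid F(x)\preceq^\ell F(x_1)\}$, we have $I(x)=I$, and $f^i(x')\preceq_Kf^j(x)$ with $i,j\in I$ implies $i=j$.
\end{assumption}
\end{framed}

Assumption \ref{A3} holds automatically for vector optimization ($p=1$). For a run and $\varepsilon\in(0,1)$, put
\[
N(\varepsilon):=\min\{k\ge1\mid\|u_k\|\le\varepsilon\|u_1\|\}.
\]
The symbols $c,c_1,c_2,\dots$ denote positive constants that depend only on $K,e,\mu,\rho$ and $\sigma$.

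We begin by describing the admissible step lengths.

\begin{lemma}\label{L_steps}
If $\gamma_k>0$, the strong Wolfe steps are exactly those with $|\D_k(x_{k+1},d_k)|\le\sigma\gamma_k$. They form a nonempty compact interval, and the longest one satisfies $\D_k(x_{k+1},d_k)=\sigma\gamma_k$. Moreover,
\begin{equation}\label{slope}
\|s_k\|\|d_k\|\le\D_k(x_{k+1},d_k)+\gamma_k\le\kappa\|s_k\|\|d_k\| .
\end{equation}
\end{lemma}

\begin{proof}
The function $\alpha\mapsto\D_k(x_k+\alpha d_k,d_k)$ is a maximum of affine functions with slopes in $[\|d_k\|^2,\kappa\|d_k\|^2]$. It remains only to check \eqref{armijo} when $\D_k(x_{k+1},d_k)\le\sigma\gamma_k$. For $h\in\mathcal S_k$,
\[
h(x_{k+1})-h(x_k)=\tfrac{\alpha_k}2\left(\nabla h(x_k)+\nabla h(x_{k+1})\right)^\top d_k\le-\tfrac{1-\sigma}{2}\alpha_k\gamma_k\le-\rho\alpha_k\gamma_k.\qedhere
\]
\end{proof}

The next theorem contains the upper bounds. Part (i) quantifies the principle of Gilbert and Nocedal \cite{GN92} that a short step produces a small conjugate parameter.

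\begin{theorem}\label{T_upper}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and $\mu>\mu_1$.
\begin{enumerate}[(i)]
\item Every run satisfies $N(\varepsilon)\le c\kappa^2\log(2/\varepsilon)$.
\item If $\mu>\mu_2$ and the longest strong Wolfe step is always taken, then $N(\varepsilon)\le c\kappa\log(2/\varepsilon)$.
\end{enumerate}
The bound in (ii) also holds for steepest descent ($\beta_k\equiv0$) with arbitrary strong Wolfe steps.
\end{theorem}

\begin{proof}
Suppose that $\|u_k\|>\varepsilon\|u_1\|$ for $1\le k\le\bar k$. We bound $\bar k$. For $k$ in this range, put
\[
\Delta_k:=\alpha_k\gamma_k,\qquad W_k:=\varepsilon^2\|u_1\|^2+2\rho\sum_{l=k}^{\bar k-1}\Delta_l,\qquad T_k:=\frac{\sqrt{W_k}\,\|d_k\|}{\gamma_k}.
\]
By Assumption \ref{A3}, $I_k=I$ for $k\ge1$. By \eqref{armijo}, each point $f^j(x_k)-\rho\Delta_ke$ with $j\in I$ is dominated by a minimal element of $F(x_{k+1})$, and this element must be $f^j(x_{k+1})$. Hence
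\begin{equation}\label{each}
h(x_{k+1})\le h(x_k)-\rho\Delta_k\qquad\text{for all }h\in\mathcal S_1,\ k\ge1 .
\end{equation}
By Lemma \ref{L_dual}, $-u_k=\nabla\bar h(x_k)$ for a convex combination $\bar h$ of these functions. Strong convexity gives $\bar h(x_k)-\min\bar h\le\|u_k\|^2/2$. With \eqref{each}, it follows that
\begin{equation}\label{W}
W_k\le2\|u_k\|^2\qquad\text{and}\qquad W_1/W_{\bar k}\le2/\varepsilon^2 .
\end{equation}
Next, \eqref{curv} and \eqref{slope} give $(1-\sigma)\gamma_k\le\kappa\alpha_k\|d_k\|^2$, that is,
\begin{equation}\label{zout}
\frac{\Delta_k}{W_k}\ge\frac{1-\sigma}{\kappa T_k^2}.
\end{equation}
The recursion for $d_k$, together with \eqref{descent} and \eqref{W}, yields
\begin{equation}\label{Trec}
T_{k+1}\le\frac{\sqrt2}{1-\theta}+\hat\beta_kT_k,\qquad\text{where }\hat\beta_k:=\frac{\beta_{k+1}\gamma_k}{\gamma_{k+1}},\quad1\le k<\bar k .
\end{equation}
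Since $C$ spans $\R^m$, we have $Y_k\le c_1\kappa\|s_{k-1}\|$. Also, $\HH_1\le\kappa\|s_{k-1}\|\|u_k\|$ by Lemma \ref{L_sand}, and $-\tilde\HH_2\le\|u_k\|\|d_{k-1}\|$ by \eqref{Dlow}. With \eqref{slope}, these estimates give $\beta_1\|d_0\|\le(\kappa+\mu c_1^2\kappa^2)\|u_1\|$. Thus $T_1\le c_2\kappa^2$.

\smallskip
We first prove (ii). In the formula for $\beta_{k+1}$, we have $\tilde\HH_2\ge\HH_2=\sigma\gamma_k$. Hence \eqref{descent} gives
\[
\hat\beta_k\le\frac{\theta}{\sigma(1-\theta)},
\]
and this number is less than one precisely when $\mu>\mu_2$. By \eqref{Trec}, $T_k\le c_3$ for $k\ge c_4\log(2\kappa)$. For such $k<\bar k$, \eqref{zout} gives $W_{k+1}\le(1-c_5/\kappa)W_k$. The claim now follows from \eqref{W}. For steepest descent, $\hat\beta_k=0$ and the same argument applies.

\smallskip
To prove (i), apply \eqref{each} to a scalarization that attains $\D_k(x_k,d_k)$. Strong convexity gives $-\Delta_k+\|s_k\|^2/2\le0$. With $\zeta_k:=\kappa^2\Delta_k/W_{k+1}$, it follows from \eqref{W} that
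\[
\kappa^2\|s_k\|^2\le4\zeta_k\|u_{k+1}\|^2 .
\]
In the formula for $\beta_{k+1}$, we have $\HH_2-\HH_3\ge(1-\sigma)\gamma_k$ and $-\tilde\HH_2\le\sigma\gamma_k$. Therefore
\[
\hat\beta_k\le\frac1{(1-\theta)\|u_{k+1}\|^2}\left(\frac{\kappa\|s_k\|\|u_{k+1}\|}{1-\sigma}+\frac{\mu\sigma c_1^2\kappa^2\|s_k\|^2}{(1-\sigma)^2}\right)\le c_6\left(\sqrt{\zeta_k}+\zeta_k\right).
\]
Moreover, $T_k^{-2}\le\zeta_k/(1-\sigma)$ by \eqref{zout}. Hence \eqref{Trec} gives, for some $c_8\ge1$,
\[
\frac{1+T_{k+1}}{1+T_k}\le c_7\left(\sqrt{\zeta_k}+\zeta_k\right)\le\frac12\left(1+2\rho c_8\zeta_k\right)\le\frac12\left(\frac{W_k}{W_{k+1}}\right)^{c_8\kappa^2}.
\]
The last step is Bernoulli's inequality, since $2\rho\zeta_k=\kappa^2(W_k/W_{k+1}-1)$. Multiplying over $1\le k<\bar k$, we obtain
\[
2^{\bar k-1}\le(1+c_2\kappa^2)\,(2/\varepsilon^2)^{c_8\kappa^2},
\]
which proves (i).
\end{proof}

We turn to the lower bound for $\mu_1<\mu<\mu_2$. Its core is a set of planar configurations that no strong Wolfe step can leave. Put
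\[
\hat\mu:=\frac{\mu}{R^2}\qquad\text{and}\qquad\eta:=\frac1{2\hat\mu\sigma}.
\]

\begin{definition}
Let $M>0$. A pair $(y,d)\in\R^2\times\R^2$ is \emph{slow} if $\det(y,d)>0$ and
\[
\xi:=\frac{-y^\top d}{\det(y,d)}\in\left(0,\frac{\eta}{M}\right].
\]
Such a pair can be written as $y=r(\nu-\xi\np)$ and $d=\|d\|\np$, with $r>0$ and a unit vector $\nu$.
\end{definition}

\begin{lemma}\label{L_plane}
Let $\mu_1<\mu<\mu_2$. There exist $\vartheta\in(0,1/2)$ and $M_0\ge2\eta+2$ such that the following holds for $M\ge M_0$. Let $(y,d)$ be slow, $|\delta|\le\sigma$ and $|\vartheta_1|,|\vartheta_2|\le\vartheta$. Put
\[
y^+:=r(\nu+\delta\xi\np),\qquad q:=1+\vartheta_1-\hat\mu(1+\vartheta_2)\delta\xi M,\qquad d^+:=-y^++rMq\,\np .
\]
Then $q>0$, the pair $(y^+,d^+)$ is slow, and $\|y^+\|\ge\exp\left(-\eta^2/(2M^2)\right)\|y\|$.
\end{lemma}

\begin{proof}
The last claim follows from $\|y^+\|^2\ge r^2=\|y\|^2/(1+\xi^2)$. Put $t:=\delta\xi M$, so that $|t|\le\sigma\eta=1/(2\hat\mu)$. Then $q\ge1/4$ for small $\vartheta$. A direct calculation gives
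\[
\det(y^+,d^+)=r^2Mq\qquad\text{and}\qquad-(y^+)^\top d^+=r^2\left(1-tq+t^2/M^2\right).
\]
The ratio $\xi^+$ of the new pair thus satisfies $M\xi^+=(1+t^2/M^2)/q-t$. As $\vartheta\to0$ and $M\to\infty$, this expression converges uniformly to
\[
\Phi(t):=\frac1{1-\hat\mu t}-t .
\]
By compactness, it suffices to show that $0<\Phi<\eta$ on $[-\sigma\eta,\sigma\eta]$.

The condition $\mu>\mu_1$ means $\hat\mu>1/4$. Hence $\hat\mu t^2-t+1>0$, and so $\Phi>0$. The condition $\mu<\mu_2$ means $(1+\sigma)\eta>2$. Since $\sigma\le1/2$, it also gives $(1-\sigma)\eta>2/3$. Therefore
\[
\Phi(\sigma\eta)=2-\sigma\eta<\eta\qquad\text{and}\qquad\Phi(-\sigma\eta)=\tfrac23+\sigma\eta<\eta .
\]
As $\Phi$ is convex, the proof is complete.
\end{proof}

The next theorem realizes this recursion as a limit of runs in $\R^3$. The function $\frac12\|x\|^2$ determines the admissible steps and, in the limit, the vector $u_k$. A ring of further selections determines $\beta_k$. These selections decrease so quickly in the third variable that they never restrict the line search.

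\begin{theorem}\label{T_lower}
Let Assumption \ref{A1} hold and $\mu_1<\mu<\mu_2$. There exist $p$, $\kappa_0$ and $c$, depending only on $K,e,\mu$ and $\sigma$, with the following property. For all $\kappa\ge\kappa_0$ and $\bar k\in\mathbb N$, there are a problem \eqref{SOP} with $p$ selections on $\R^3$ and a point $x_0$, satisfying Assumptions \ref{A2} and \ref{A3}, such that every run with strong Wolfe steps obeys $0<\|u_0\|\le\|u_1\|$ and
\begin{equation}\label{slowrate}
\|u_k\|\ge\tfrac12\exp\left(-\frac{c(k-1)}{\kappa^2}\right)\|u_1\|\qquad\text{for }1\le k\le\bar k .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Choice of the constants.}
Take $\vartheta$ and $M_0$ from Lemma \ref{L_plane}, and fix $\psi>0$ with $\psi^2R^2\|e\|_\infty^2\le\vartheta/2$. Let $\nu_1,\dots,\nu_J$ be $J\ge3$ equally spaced unit vectors in $\R^2$, and write $A_j:=A_{\nu_j}$ and $S_j:=S_{\nu_j}$.

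Let $\nu$, $r$ and $y^+$ be as in Lemma \ref{L_plane}, and let $j$ maximize $\nu_j^\top y^+$. The angle between $\nu_j$ and $\nu$ is at most $\pi/J+\eta/M$. By \eqref{AS}, as $J,M\to\infty$, the two quantities
\begin{equation}\label{two}
\frac{(y^+)^\top(\Id+MA_j+MS_j)\np}{rM}\qquad\text{and}\qquad\frac{R^2}{M^2}\max_{i\in[m]}\left\|e_i(\Id+MA_j)\np+b_iMS_j\np\right\|^2
\end{equation}
converge uniformly to $1$ and to $1+\psi^2R^2\|e\|^2_\infty$, respectively. Here $e_i$ and $b_i$ are the entries of $e$ and $b$. Fix $J$ and enlarge $M_0$ so that both quantities lie in $[1-\vartheta,1+\vartheta]$ whenever $M\ge M_0$. Finally, put
\[
\kappa_0:=1+M_0(\psi+\psi^{-1}),\qquad M:=\frac{\kappa-1}{\psi+\psi^{-1}},\qquad\xi_0:=\frac{\eta}{M}<\frac12 .
\]

\emph{Step 2: The problem.}
Write $x=(y,z)\in\R^2\times\R$. For a large parameter $B$, let
\[
x_0:=\left(\nu_1-\xi_0(1+16B^{-2})\nu_1^\perp,\ 0\right),\qquad\hat d:=\xi_0\left(\nu_1^\perp,\ -4B^{-1}\right),
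\]
so that $x_0^\top\hat d=-\|\hat d\|^2$. The $p:=J+3$ selections are
\begin{align*}
f^0(x)&:=\tfrac12\|x\|^2e,\\
f^j(x)&:=\left(\tfrac12\|x\|^2+B^2z\right)e+Q_{\nu_j}(y)-B(\nu_j^\top y)(2e+b)+j\Lambda v,\qquad j\in[J],\\
f^{\rm new}(x)&:=\left(\tfrac12\|x\|^2+B^2z\right)e-\Lambda v,\\
f^{\rm old}(x)&:=\tfrac12\|x-x_0-\hat d\|^2e-\Lambda v .
\end{align*}
Assumption \ref{A2} holds by the eigenvalue bound following \eqref{block}. For each $B$, choose $\Lambda$ by Lemma \ref{L_shift} for the ball $\mathcal B:=\{x\mid\|x\|\le\|x_0\|\}$. On $\mathcal B$, the minimal elements are then the values of $f^0,\dots,f^J$ and the smaller of the values of $f^{\rm new}$ and $f^{\rm old}$.

Put $h_0:=\frac12\|\cdot\|^2$. Up to additive constants, the scalarizations of $f^1,\dots,f^J$ and $f^{\rm new}$ have the form $h_0+g$. Here $g$ belongs to the family $\mathcal G$ that consists of $g_{\rm new}(x):=B^2z$ and the functions
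\[
g_{j,\tau}(x):=B^2z-B(2+\tau)\nu_j^\top y+\tfrac M2y^\top(A_j+\tau S_j)y,\qquad j\in[J],\ \tau\in\{w^\top b\mid w\in C\}.
\]
Along a run, define the margin
\[
Z_k:=-\max_{g\in\mathcal G}\nabla g(x_k)^\top d_k .
\]

\emph{Step 3: The first iteration.}
For large $B$, we have $\|\hat d\|<1\le\|x_0\|$. Hence $f^{\rm old}$ is minimal at $x_0$ and $f^{\rm new}$ is not. For $g\in\mathcal G$,
\[
\nabla g(x_0)^\top\hat d\le-4B\xi_0+3B\xi_0+O(1)\to-\infty\qquad(B\to\infty).
\]
The scalarizations of $f^{\rm old}$ have gradient $-\hat d$ at $x_0$. Along the line $x_0+\alpha\hat d$, they have the same slope $(\alpha-1)\|\hat d\|^2$ as $h_0$. Lemma \ref{L_dual} therefore gives $d_0=u_0=\hat d$, and $Z_0\to\infty$.

For large $B$, it follows that the strong Wolfe steps are those with $|\alpha_0-1|\le\sigma$. After any such step, $x_1\in\mathcal B$ and $B^2z_1\le-2B\xi_0$. In particular, $\frac12\|x_0\|^2+B^2z_1<0$ for large $B$. If $F(x)\preceq^\ell F(x_1)$, then Lemma \ref{L_shift} gives $\|x\|\le\|x_1\|$ and
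\[
\min\left\{\tfrac12\|x\|^2+B^2z,\ \tfrac12\|x-x_0-\hat d\|^2\right\}<0 .
\]
Thus $f^{\rm new}(x)\prec_Kf^{\rm old}(x)$. Assumption \ref{A3} holds, with $I$ comprising all selections except $f^{\rm old}$, and all iterates lie in $\mathcal B$.

\smallskip
\emph{Step 4: The limit $B\to\infty$.}
Take any sequence $B\to\infty$ and any run for each $B$. We pass to subsequences freely. We claim that, for each $k\ge0$:
\begin{enumerate}[(a)]
\item $x_k\to(\bar y_k,0)$ and $d_k\to(\bar d_k,0)$, where $(\bar y_k,\bar d_k)$ is slow;
\item $z_k\le0$, the third entry of $d_k$ is negative, and $Z_k\to\infty$;
\item if $k\ge1$, then $u_k\to(-\bar y_k,0)$ and $\|\bar y_k\|\ge\exp(-\eta^2/(2M^2))\|\bar y_{k-1}\|$.
\end{enumerate}
Step 3 proves the claim for $k=0$. Assume it for $k$, and write $\bar y_k=r(\nu-\xi\np)$ and $\bar d_k=\|\bar d_k\|\np$.

\smallskip
\emph{The step length.} The minimizer $\alpha^*:=-x_k^\top d_k/\|d_k\|^2$ of $h_0$ along the ray has a finite positive limit. For $g\in\mathcal G$ and $\alpha\ge0$,
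\begin{equation}\label{margin}
\nabla g(x_k+\alpha d_k)^\top d_k\le-Z_k+\kappa\alpha\|d_k\|^2 .
\end{equation}
Hence, for large $B$, the increasing function $\alpha\mapsto\D_k(x_k+\alpha d_k,d_k)$ equals $(\alpha-\alpha^*)\|d_k\|^2$ on $[0,2\alpha^*]$. It follows that $|\alpha_k/\alpha^*-1|\le\sigma$, and we may assume that $\alpha_k/\alpha^*-1\to\delta$. Then $z_{k+1}\le0$ and $x_{k+1}\to(y^+,0)$, where $y^+=r(\nu+\delta\xi\np)$. In the formula for $\beta_{k+1}$,
\begin{equation}\label{H23}
\HH_2-\HH_3=\|s_k\|\|d_k\|\qquad\text{and}\qquad\frac{\tilde\HH_2}{\|d_k\|}=\frac{x_{k+1}^\top d_k}{\|d_k\|}\to r\delta\xi .
\end{equation}

\emph{The vector $u_{k+1}$.} Write $u_{k+1}=(u^y,u^z)$. By Lemma \ref{L_dual}, $\|u_{k+1}\|\le\|x_{k+1}\|$ and
\[
-u_{k+1}=x_{k+1}+\sum_l\lambda_l\nabla g_l(x_{k+1}),\qquad g_l\in\mathcal G,\quad\lambda_l\ge0,\quad\lambda:=\sum_l\lambda_l\le1 .
\]
The third coordinate reads $-u^z=z_{k+1}+\lambda B^2$, so $\lambda=O(B^{-2})$. The first two coordinates then give $u^y\to-y^+$. Since $\lambda<1$, the function $h_0$ is active. Consequently,
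\begin{equation}\label{gu}
\nabla g(x_{k+1})^\top u_{k+1}\le0\qquad\text{for all }g\in\mathcal G .
\end{equation}
For $x\in\{x_k,x_{k+1}\}$, we have, uniformly in $j$ and $\tau$,
\begin{equation}\label{score}
\nabla g_{j,\tau}(x)^\top u_{k+1}=B^2u^z+B\left((2+\tau)\nu_j^\top y^++o(1)\right),\qquad\nabla g_{\rm new}(x)^\top u_{k+1}=B^2u^z .
\end{equation}
As $\max_j\nu_j^\top y^+>0$, relations \eqref{gu} and \eqref{score} force $u^z<0$. Together with $z_{k+1}\le0$, this gives $\lambda>0$. Hence equality holds in \eqref{gu} for some $g^+\in\mathcal G$, and \eqref{score} shows that $u^z=O(B^{-1})$. Thus $u_{k+1}\to(-y^+,0)$.

\smallskip
\emph{The conjugate parameter.} Let $x\in\{x_k,x_{k+1}\}$. By \eqref{score}, along a subsequence, a maximizer of $\nabla g(x)^\top u_{k+1}$ over $\mathcal G$ has the form $g_{j,\tau}$, where $\tau\to1$ and $j$ is a fixed maximizer of $\nu_j^\top y^+$. For the corresponding function $h=h_0+g_{j,\tau}$, the ratio
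\begin{equation}\label{ratio}
\frac{(\nabla h(x_k)-\nabla h(x_{k+1}))^\top u_{k+1}}{rM\|s_k\|}
\end{equation}
converges to the first quantity in \eqref{two}.

Apply Lemma \ref{L_sand} with $h^+=h_0+g^+$. It gives $\liminf\HH_1/(rM\|s_k\|)\ge1-\vartheta$. For $h=h_0$, the ratio \eqref{ratio} tends to $\delta\xi/M<1-\vartheta$. By the upper estimate in Lemma \ref{L_sand}, $h_0$ therefore does not attain $\D_{k+1}(x_k,u_{k+1})$ for large $B$. So every function attaining this maximum has the form just described, and the index that defines $Y_{k+1}$ maximizes $\nu_j^\top y^+$. From Lemma \ref{L_sand} and Step 1, we obtain $\vartheta_1,\vartheta_2\in[-\vartheta,\vartheta]$ such that
\[
\frac{\HH_1}{\|s_k\|}\to rM(1+\vartheta_1)\qquad\text{and}\qquad\frac{Y_{k+1}^2}{\|s_k\|^2}\to\frac{M^2}{R^2}(1+\vartheta_2).
\]
Inserting these limits and \eqref{H23} into \eqref{beta}, we find that $\beta_{k+1}\|d_k\|\to rMq>0$, with $q$ as in Lemma \ref{L_plane}. Hence $d_{k+1}\to(d^+,0)$, and that lemma gives (a) and (c) for $k+1$.

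The third entry of $d_{k+1}$ is negative because those of $u_{k+1}$ and $d_k$ are. Finally, $\beta_{k+1}$ has a positive limit, so \eqref{margin} and \eqref{gu} give
\[
Z_{k+1}\ge\beta_{k+1}\left(Z_k-\kappa\alpha_k\|d_k\|^2\right)\to\infty .
\]
This proves (b) and completes the induction.

\smallskip
\emph{Step 5: Conclusion.}
Since $\kappa\ge2$, we have $\eta^2/(2M^2)\le c/\kappa^2$ with $c:=2\eta^2(\psi+\psi^{-1})^2$. Suppose that, for arbitrarily large $B$, some run violates \eqref{slowrate}. Along a subsequence, the violation occurs at a fixed $k\le\bar k$. In the limit,
\[
\|\bar y_k\|\le\tfrac12\exp\left(-c(k-1)/\kappa^2\right)\|\bar y_1\|,
\]
which contradicts (c). Likewise, $\|u_0\|\to\xi_0\in(0,1/2)$ while $\|\bar y_1\|\ge1$, so $0<\|u_0\|\le\|u_1\|$ for all runs when $B$ is large. Any sufficiently large $B$ gives the required problem.
\end{proof}

The following elementary example shows that the order in Theorem \ref{T_upper}(ii) is also tight. It uses only the nonnegativity of $\beta_k$.

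\begin{example}\label{E_kappa}
Let $\kappa\ge6$, $x=(y,z)\in\R^2$ and $x_0=(1,-1)$. Put
\[
h_1(x):=\tfrac12\|x\|^2,\qquad h_2(x):=\tfrac\kappa2\|x\|^2+4\kappa z,\qquad F:=\{h_1e,\ h_2e+\Lambda v\}.
\]
For large $\Lambda$, Lemma \ref{L_shift} shows that Assumption \ref{A3} holds and that all iterates satisfy $\|x_k\|^2\le2$ and $h_2(x_k)\le-3\kappa$. At such points, $\nabla h_1^\top\nabla h_2=h_2+\frac\kappa2\|x\|^2<0$. Hence both functions are active, and $\|u_k\|$ is the distance from the origin to the line through their gradients:
\[
\|u_k\|=\frac{4\kappa|y_k|}{\|(\kappa-1)x_k+(0,4\kappa)\|}\in\left[\tfrac23|y_k|,\ 2|y_k|\right].
\]
The function $g:=h_2-h_1$ is convex, and $\nabla g(x_k)^\top u_k=0$. Since $\beta_k\ge0$, induction gives $\nabla g(x_k+\alpha d_k)^\top d_k\ge0$ for all $k$ and all $\alpha\ge0$. Thus $h_2$ attains $\D_k$ along the whole ray. The strong Wolfe conditions and \eqref{Dlow} give
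\[
\kappa\|s_k\|\|d_k\|\le(1+\sigma)\gamma_k\le\tfrac32\|u_k\|\|d_k\|,
\]
so $\|s_k\|\le3|y_k|/\kappa$. Every run therefore satisfies $\|u_k\|\ge\frac13(1-3/\kappa)^{k-1}\|u_1\|$.
\end{example}

We can now determine the complexity of the method under the best possible line search. Define
\[
\mathcal N(\kappa,\varepsilon):=\sup_{(F,x_0)}\ \inf_{\text{runs}}\ N(\varepsilon).
\]
The supremum is taken over all $n$, all $p$, and all pairs $(F,x_0)$ satisfying Assumptions \ref{A2} and \ref{A3}. The infimum is taken over all runs with strong Wolfe steps.

\begin{theorem}\label{T_main}
Let Assumption \ref{A1} hold. For all sufficiently large $\kappa$ and all $\varepsilon\in(0,1/9]$,
\[
\mathcal N(\kappa,\varepsilon)=
\begin{cases}
\Theta\left(\kappa^2\log(1/\varepsilon)\right)&\text{if }\mu_1<\mu<\mu_2,\\[2pt]
\Theta\left(\kappa\log(1/\varepsilon)\right)&\text{if }\mu>\mu_2,
\end{cases}
\]
with constants depending only on $K,e,\mu,\rho$ and $\sigma$.
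\end{theorem}

\begin{proof}
The upper bounds are given by Theorem \ref{T_upper}. For $\mu_1<\mu<\mu_2$, Theorem \ref{T_lower} with a sufficiently large $\bar k$ gives $N(\varepsilon)\ge c^{-1}\kappa^2\log(1/(2\varepsilon))$ for every run. For $\mu>\mu_2$, Example \ref{E_kappa} and the inequality $1-3/\kappa\ge\exp(-6/\kappa)$ give $N(\varepsilon)\ge\frac\kappa6\log(1/(3\varepsilon))$ for every run. Both logarithms are at least $\frac12\log(1/\varepsilon)$.
\end{proof}

\begin{remark}
A large $\mu$ does not help if the line search is too accurate. Indeed, $\mu_2\to\infty$ as $\sigma\to0$, and exact steps are strong Wolfe steps for all constants allowed by Assumption \ref{A1}. Theorem \ref{T_lower} therefore applies to the exact line search for every $\mu>\mu_1$.
\end{remark}

\section{The thresholds for three ordering cones}\label{sec5}

The experiments in \cite{RGP} use $\mu=1$, $\rho=10^{-4}$, $\sigma=0.1$, and the cones
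\[
K_1=\R^m_+,\qquad K_2=\{y\in\R^2\mid\tfrac13y_1\le y_2\le3y_1\},\qquad K_3=\left\{y\in\R^3\,\middle|\, y_3\ge\sqrt{90(y_1^2+y_2^2)}\right\}.
\]
There, $e$ is the vector of ones for $K_1$ and $K_2$, and $e=(0,0,1)^\top$ for $K_3$. The generator $C$ is, respectively, the unit simplex, the segment from $(-\frac12,\frac32)^\top$ to $(\frac32,-\frac12)^\top$, and the disc $\{(w_1,w_2,1)^\top\mid w_1^2+w_2^2\le90\}$. Table \ref{tab} lists the resulting thresholds. Its last column consists of worst-case statements, which do not contradict the performance reported in \cite{RGP} on particular test problems.

\begin{table}[ht]
\centering
\caption{Thresholds for $\sigma=0.1$}\label{tab}
\smallskip
\begin{tabular}{lcccl}
\toprule
Cone&$R$&$\mu_1$&$\mu_2$&Worst case for $\mu=1$\\
\midrule
$K_1$&$1$&$0.25$&$2.75$&order $\kappa^2$ under every strong Wolfe line search\\
$K_2$&$2$&$1$&$11$&no positive sufficient descent constant\\
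$K_3$&$1+6\sqrt5$&$\approx51.96$&$\approx571.5$&breakdown after one step\\
\bottomrule
\end{tabular}
\end{table}

The dependence on the cone is easy to remove. If $Y_k$ is replaced by $RY_k$ in \eqref{beta}, the two thresholds become $1/4$ and $(1+\sigma)/(4\sigma)$ for every cone.

\section{Conclusion}\label{sec6}

We have identified two thresholds for the Hager-Zhang method for $\mathcal{SOP}_\ell$ \eqref{SOP}. Sufficient descent is guaranteed exactly for $\mu>R^2/4$, and the best constant is $1-R^2/(4\mu)$ (Theorems \ref{T_descent} and \ref{T_fail}). On the quadratic problems of Section \ref{sec4}, descent alone does not give the complexity of steepest descent. Between the two thresholds, no strong Wolfe line search avoids the order $\kappa^2\log(1/\varepsilon)$ (Theorem \ref{T_lower}). Above $R^2(1+\sigma)/(4\sigma)$, the longest strong Wolfe step attains the order $\kappa\log(1/\varepsilon)$, and no other choice of strong Wolfe steps improves this order (Theorem \ref{T_main}).

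Several questions remain open. The complexity analysis does not determine $\mathcal N$ at $\mu=\mu_2$, and it does not cover $\sigma>1/2$. The problem in Theorem \ref{T_lower} depends on the prescribed number of iterations, so the theorem does not describe the asymptotic rate on one fixed problem. Finally, the construction uses several selections and one change of the minimal selections, across which the method keeps its previous direction. We do not know whether $\mu_2$ remains the exact threshold for $p=1$, or for a variant that restarts at every such change.

\end{document}
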